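# IMPLICIT FILTERING AT THE NOISE THRESHOLD FOR SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a function on $R^N$ whose smooth part has a Lipschitz gradient, a second-order expansion at its minimizer $x^*$, and the growth properties of a uniformly convex function. At distance $e$ from $x^*$ the noise is at most $\min(\epsilon,\omega(e))e^2$, where $\epsilon$ is below an explicit threshold and the envelope $\omega$ tends to zero as slowly as one likes. Given $\omega$, a modified BFGS/implicit filtering iteration converges globally and q-superlinearly. Its difference increments are computable, and nothing is assumed about the success of its line search. If the noise is only bounded by $\epsilon e^2$, no deterministic method can guarantee convergence that is superlinear in the number of function evaluations. For slowly varying $\omega$ we find the optimal asymptotic cost of deterministic methods, including the leading constant. We also characterize, by an integral test, the rates that a deterministic method can guarantee without knowing $\omega$.

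**Key words.** noisy optimization, implicit filtering, BFGS update, superlinear convergence, lower bounds

**AMS subject classifications.** 65K05, 90C30, 90C53, 90C56

## 1. Introduction.

This paper asks how quickly noise must decay near a minimizer for superlinear convergence to be possible. Write the objective as $f=f_s+\phi$, with $f_s$ smooth, and let $e$ be the distance to the minimizer of $f_s$. Choi and Kelley [4, Theorem 3.7] proved that implicit filtering [10] with BFGS model Hessians converges globally and q-superlinearly when $f_s$ is uniformly convex and $\phi$ is small relative to $e^2$. Their theorem has three further hypotheses:

1. $\phi=O(e^{2+2p})$ for some $p>0$;
2. the difference increment stays between two powers of the unknown error $e$;
3. the line search fails only finitely often.

We weaken the first to $\phi=o(e^2)$ and remove the other two (Theorem 3.5). We also replace convexity by growth conditions. To do this we supply a computable rule for the increment, use a line search with two trial points, and skip the update when the secant equation is already nearly satisfied. The iteration needs an upper envelope for the relative noise. It forms no second differences.

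The remaining results concern deterministic methods, with cost measured in function evaluations. The condition $o(e^2)$ cannot be relaxed to $\epsilon e^2$ (Theorem 4.1). For slowly varying envelopes we determine the optimal asymptotic cost (Theorem 4.3). For example, if the relative noise is bounded by $|\ln e|^{-\alpha}$ near the minimizer, accuracy $\delta$ costs
$$(1+o(1))\,\frac{N+1}{\alpha}\,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}$$
evaluations in the worst case. Our BFGS iteration is within a factor of this that depends only on $\alpha$. Finally, one method that is not given the envelope is superlinear for all sufficiently small noise that is $o(e^2)$, but some loss of rate is then unavoidable (Theorem 4.4). The methods in Theorems 4.3 and 4.4 do use second differences.

Other work on quasi-Newton methods with errors [7], [1], [19], [18] proves improvement or linear convergence up to a neighborhood set by the noise. The global superlinear rates in [11], [17], [13] are for exact gradients. The derivative-free methods of [8] and [14] are locally r-superlinear for exact function values and a Lipschitz Hessian. The theory of [3], which underlies [4], requires summable relative errors in the secant equation, and ours need not be summable. For noise-free strongly convex problems, Dorn et al. [9] give lower bounds and a linearly convergent method with $N+1$ values per step. We know of no earlier sharp rates for decaying noise.

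Several ingredients are borrowed. Our rule for the increment adapts a suggestion in [4, § 2.3]. An increment and a Lipschitz estimate are adjusted together in [12], a steepest descent safeguard for BFGS appears in [13], and a curvature pair whose length differs from that of the step is used in [19]. Skipping the update when the secant residual is at the noise level is a practical device from [6]. The proofs use the potential of Byrd and Nocedal [3] and the criterion of Dennis and Moré [5]. In § 4 we use resisting oracles [16], reuse of difference matrices [2], [8], and forward differences corrected for curvature, as in [9]. Our restart schedule is related to those of [10] and [15].

In § 2 we describe the problem and the algorithm. We give the local theory in § 3.1 and the global theory and main theorem in § 3.2. The optimality results are in § 4.

## 2. Implicit Filtering.

Norms are Euclidean, $v_1,\dots,v_N$ are the coordinate vectors, and $e(x)=\|x-x^*\|$. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$. If a method evaluates $f$ at $u_1,u_2,\dots$, we set
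$$E_n=\min_{i\le n}e(u_i).$$
The method is *superlinear in function evaluations* if $E_n^{1/n}\to0$.

### 2.1. The Model Problem.

An **envelope** is a positive nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and $\omega(r)\to0$ as $r\to0$. We set $\omega(0)=0$. Examples are
$$\omega_\alpha(r)=\big(\ln(\exp(\alpha)+1/r)\big)^{-\alpha},\qquad\alpha>0 .$$

ASSUMPTION 2.1. *We have $f=f_s+\phi$. There are constants $0<m\le M$, $r_*>0$, $0<\epsilon\le m/4$ and an envelope $\omega$ such that, with $f^*=f_s(x^*)$ and $e=e(x)$:*

1. *$\nabla f_s$ is Lipschitz continuous with constant $M$, and for all $x$,*
$$\|\nabla f_s(x)\|\ge me,\qquad f_s(x)-f^*\ge me^2/2 .$$
2. *There is a quadratic $Q(x)=f^*+\frac12(x-x^*)^TA(x-x^*)$, with $A$ symmetric, such that $|f_s(x)-Q(x)|\le\omega(e)e^2$ for $e\le r_*$.*
3. *$|\phi(x)|\le\min(\epsilon,\omega(e))e^2$ for all $x$.*

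It follows that the eigenvalues of $A$ lie in $[m,M]$ and that
$$me^2/4\le f(x)-f^*\le Me^2 .\tag{2.1}$$
Hence, with $\kappa=2\sqrt{M/m}$,
$$f(x')\le f(x)\quad\text{implies}\quad e(x')\le\kappa e(x).\tag{2.2}$$
Also,
$$|f(x)-Q(x)|\le2\omega(e)e^2\quad\text{for }e\le r_* .\tag{2.3}$$

Suppose that part 1 holds, that $f_s$ is twice differentiable at $x^*$, and that $|\phi|\le\epsilon e^2$. Then an envelope exists if and only if $\phi=o(e^2)$. Indeed, a bounded function that tends to zero at the origin has a positive, nondecreasing, concave majorant that does the same.

The noise in [4] satisfies $|\phi|\le C\min(\epsilon_1e,e^{1+p})^2$ with $\epsilon_1$ sufficiently small, and $f_s$ has a Lipschitz Hessian. Parts 2 and 3 then hold with the single envelope $\omega_1$, whatever $p$ may be. The bounds in [4] are imposed on a level set. We impose ours on $R^N$ and discuss localization after Theorem 3.5.

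### 2.2. The Quasi-Newton Iteration.

We use the centered difference gradient with scale $h$,
$$(\nabla_hf(x))_i=\frac{f(x+hv_i)-f(x-hv_i)}{2h},$$
and the BFGS update
$$H_+=H+\frac{yy^T}{y^Ts}-\frac{(Hs)(Hs)^T}{s^THs}.\tag{2.4}$$
The scales and the skipping rule are governed by
$$\theta(r)=\min\big(1/2,\ \omega(r)^{1/3}\big).\tag{2.5}$$
In § 4.3 we will also use $\theta\equiv1/2$. Let $T(r)=r\theta(r)$. For either choice $\theta$ is nondecreasing, and
$$\theta(\lambda r)\ge\lambda\theta(r),\qquad T(\lambda r)\ge\lambda^2T(r)\qquad(0<\lambda\le1).\tag{2.6}$$

The initial data are $x_0$, a symmetric positive definite $H_0$, and $\tau_0,h_{\rm in}>0$.

ALGORITHM 2.1. `bfgsfilter`$(x,f,H,\tau,h,\theta)$

For $k=0,1,\dots$

- (a) While $\|\nabla_hf(x)\|\le\tau h$, replace $h$ by $T(h)$.
- (b) Set $g=\nabla_hf(x)$, $d=-H^{-1}g$, and $h^+=T(\|g\|)/\tau$.
- (c) If $f(x+d)\le f(x)-\|g\|^2/(8\tau)$, set $s=d$ and $x_+=x+d$. Otherwise set $s=\|g\|d/(\tau\|d\|)$, and:
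  - if $f(x-g/\tau)\le f(x)-\|g\|^2/(4\tau)$, set $x_+=x-g/\tau$;
  - if not, declare a *line search failure*, set $x_+=x$, and double $\tau$.
- (d) Set $y=\nabla_{h^+}f(x+s)-g$. Update $H$ by (2.4) if
$$y^Ts>0\quad\text{and}\quad\|y-Hs\|>\theta(\|g\|)\|s\|.\tag{2.7}$$
- (e) Set $x=x_+$ and $h=h^+$.

The matrices $H_k$ remain positive definite and $f(x_k)$ is nonincreasing. We write $e_k=e(x_k)$ and $\theta_k=\theta(\|g_k\|)$. We let $n_k$ be the number of reductions in step (a) and $h_k$ the scale on leaving that step. If an iterate equals $x^*$, the iteration never moves again. We exclude this trivial case in § 3.

Iteration $k$ costs $O(N(1+n_k))$ evaluations. When the full step $x+d$ is accepted, the gradient from step (d) is reused in the next step (a). So once full steps are always accepted, the cost is $2N+1+2Nn_k$.

## 3. Convergence of the Quasi-Newton Iteration.

Assumption 2.1 is in force throughout this section.

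### 3.1. Local Theory.

In this subsection $\theta$ is given by (2.5). We suppose that there are finitely many line search failures and that, for some $b,c>0$,
$$e_k\to0,\qquad\|g_k\|\ge be_k,\qquad h_k\ge cT(e_k).\tag{3.1}$$
These properties will be proved in § 3.2. All estimates below are for large $k$, so $\tau$ is constant.

LEMMA 3.1. *We have $\|g_k\|\asymp\|s_k\|\asymp e_k$, $\theta_k\asymp\theta(e_k)$, and*
$$g_k=A(x_k-x^*)+O(\theta_k^2e_k),\qquad y_k=As_k+O(\theta_k^2\|s_k\|).\tag{3.2}$$

*Proof.* If the line search does not fail, (2.1) gives
$$\|g_k\|^2/(8\tau)\le f(x_k)-f(x_{k+1})\le Me_k^2 .\tag{3.3}$$
With (3.1) this shows that $\|g_k\|\asymp e_k$. Then $\theta_k\asymp\theta(e_k)$ by (2.6).

If the full step is rejected, $\|s_k\|=\|g_k\|/\tau$. If it is accepted, $\|s_k\|\le(1+\kappa)e_k$ by (2.2), and (3.3) and (2.3) give
$$b^2e_k^2/(8\tau)\le Q(x_k)-Q(x_k+s_k)+o(e_k^2)=O(e_k\|s_k\|)+o(e_k^2).$$
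So $\|s_k\|\asymp e_k$ in both cases.

Since $h_k<\|g_k\|/\tau$, both $h_k$ and $h_k^+$ are $O(e_k)$. Both are at least a constant multiple of $\theta_ke_k$. The two stencils lie within $O(e_k)$ of $x^*$, where
$$f-Q=O(\omega(e_k)e_k^2)=O(\theta_k^3e_k^2).$$
Centered differences are exact for $Q$. Hence each of the two difference gradients is within $O(\theta_k^2e_k)$ of the gradient of $Q$ at its center, which proves (3.2). □

The errors in (3.2) need not be summable to any power. The test (2.7) prevents them from accumulating, because every update that passes it lowers the Byrd–Nocedal potential. Let $\mathcal U$ be the set of iterations at which $H$ is updated, and let
$$\rho_k=\|(H_k-A)s_k\|/\|s_k\| .$$

LEMMA 3.2. *We have $\rho_k\le2\theta_k$ for large $k\notin\mathcal U$, and $\sum_{k\in\mathcal U}\rho_k^2<\infty$.*

*Proof.* By (3.2), $y_k^Ts_k>0$ and $\|y_k-As_k\|\le\theta_k\|s_k\|/2$ for large $k$. So (2.7) gives $\rho_k\le2\theta_k$ for $k\notin\mathcal U$ and $\rho_k\ge\theta_k/2$ for $k\in\mathcal U$.

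Set
$$\tilde H_k=A^{-1/2}H_kA^{-1/2},\qquad\Psi_k=\operatorname{tr}\tilde H_k-\ln\det\tilde H_k\ge N .$$
For $k\in\mathcal U$ let $\tilde s=A^{1/2}s_k/\|A^{1/2}s_k\|$ and $\tilde y=A^{-1/2}y_k/\|A^{1/2}s_k\|$. Then $\tilde H_{k+1}$ is the BFGS update of $\tilde H_k$ with the pair $(\tilde s,\tilde y)$. Take the trace in (2.4) and use the standard identity
$$\det\tilde H_{k+1}=\det\tilde H_k\,\frac{\tilde y^T\tilde s}{\tilde s^T\tilde H_k\tilde s}.$$
As in [3], this gives
$$\Psi_{k+1}=\Psi_k+F(\tilde y)-F(\tilde H_k\tilde s),\tag{3.4}$$
where, for $\sigma=\xi^T\tilde s>0$,
$$F(\xi)=\frac{\|\xi\|^2}{\sigma}-1-\ln\sigma=\frac{\|\xi-\sigma\tilde s\|^2}{\sigma}+(\sigma-1-\ln\sigma).$$

Now $\|\xi-\tilde s\|^2=\|\xi-\sigma\tilde s\|^2+(\sigma-1)^2$. So for $1/2\le\sigma\le2$, $F(\xi)$ lies between two positive absolute multiples of $\|\xi-\tilde s\|^2$. For other $\sigma$ we have $F(\xi)\ge\ln2-1/2$. Therefore there is $c_1>0$ such that, for large $k\in\mathcal U$,
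$$F(\tilde y)=O(\theta_k^4),\qquad F(\tilde H_k\tilde s)\ge2c_1\min(1,\rho_k^2)\ge c_1\theta_k^2/2 .$$
Since $\theta_k\to0$, (3.4) yields $\Psi_{k+1}\le\Psi_k-c_1\min(1,\rho_k^2)$ for large $k\in\mathcal U$. The sequence $\Psi_k$ is bounded below and does not change when $k\notin\mathcal U$. Summation completes the proof. □

THEOREM 3.3. *Under the hypotheses of this subsection, the full step is accepted for all large $k$, and there are $C>0$ and $\eta_k\ge0$ such that*
$$e_{k+1}\le C(\theta_k+\eta_k)e_k,\qquad\sum_k\eta_k^2<\infty .\tag{3.5}$$

*Proof.* Lemma 3.2 gives $\rho_k\to0$. Whether or not the full step is accepted, $s_k$ is a multiple of $d_k$. Hence
$$\|Ad_k+g_k\|=\|(A-H_k)d_k\|=\rho_k\|d_k\| .$$
It follows that $\|d_k\|=O(e_k)$ and, by (3.2), that
$$e(x_k+d_k)=O\big((\rho_k+\theta_k^2)e_k\big)=o(e_k).\tag{3.6}$$
By (2.1), $f(x_k)-f(x_k+d_k)\ge(f(x_k)-f^*)/2$ for large $k$.

Suppose that the full step is rejected at such a $k$. There is no failure, so the steepest descent point is accepted, and therefore $f(x_k)-f^*\ge\|g_k\|^2/(4\tau)$. Then the full step lowers $f$ by at least $\|g_k\|^2/(8\tau)$, which contradicts its rejection.

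Now (3.5) follows from (3.6) and Lemma 3.2, with $\eta_k=\rho_k$ on $\mathcal U$ and $\eta_k=0$ elsewhere. □

### 3.2. Global Theory.

We must show that the scale never becomes so small that noise dominates the differences. Define
$$L=2\sqrt N M,\qquad\bar\tau=\max(\tau_0,32L),\qquad a=\frac m{2\bar\tau},\qquad b=\min\Big(1,\frac m{2+2L/\tau_0}\Big),$$
$$c=\min\Big(a^2,\frac{b^2}{\bar\tau\kappa^2},\frac{h_{\rm in}}{e_0}\Big),\qquad\mu=\min\Big(\frac c4,\frac{cm}{128\sqrt N}\Big),\qquad\epsilon_0=\mu^{3/2}.\tag{3.7}$$
The threshold $\epsilon_0$ does not depend on $\omega$, $r_*$, or $H_0$. If $h_{\rm in}\ge e_0$, it depends only on $N,m,M,\tau_0$. We have not tried to optimize it.

THEOREM 3.4. *Let Assumption 2.1 hold with $\epsilon\le\epsilon_0$. Let $\theta$ be given by (2.5), or let $\theta\equiv1/2$. Then step (a) always terminates, there are at most $\log_2(\bar\tau/\tau_0)$ line search failures, and (3.1) holds. Moreover, there are $C_2,c_2>0$ such that the current iterate $x$ after $n$ evaluations satisfies*
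$$f(x)-f^*\le C_2\exp(-c_2n).\tag{3.8}$$

*Proof.* Since $\epsilon\le\mu/2$ and $\min(\epsilon,\omega)\le\epsilon^{2/3}\omega^{1/3}$, we have
$$|\phi(x)|\le\mu\theta(e)e^2\le\mu e^2/2 .$$
Each component of $\nabla_hf(x)-\nabla f_s(x)$ is therefore bounded by
$$Mh/2+\mu\theta(e+h)(e+h)^2/h .$$
The second term is at most $2\mu h$ if $h\ge e$, and at most $8\mu e/c$ if $cT(e)\le h\le e$. Hence
$$\|\nabla_hf(x)-\nabla f_s(x)\|\le Lh+me/16\qquad\text{if }h\ge cT(e).\tag{3.9}$$

We show by induction that, whenever the test in step (a) is made,
$$h\ge cT(e)\quad\text{and}\quad\tau\le\bar\tau .\tag{3.10}$$
This is true initially because $h_{\rm in}\ge ce_0$.

Suppose that the test calls for a reduction. Then (3.9) gives $me\le(\bar\tau+L)h+me/16$, and so
$$h\ge ae .\tag{3.11}$$
The new scale satisfies $T(h)\ge a^2T(e)\ge cT(e)$. Each reduction at least halves $h$, so (3.11) also shows that step (a) terminates.

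On leaving step (a) we have $h<\|g\|/\tau$. Now (3.9) gives $me\le(1+L/\tau_0)\|g\|+me/16$, so $\|g\|\ge be$. By (2.2) and (2.6),
$$h^+\ge\frac{b^2T(e)}{\bar\tau}\ge\frac{b^2T(e(x_+))}{\bar\tau\kappa^2}\ge cT(e(x_+)).$$

It remains to bound $\tau$. Suppose that $\tau\ge16L$. Then (3.9) gives
$$\|g-\nabla f_s(x)\|\le(\|g\|+\|\nabla f_s(x)\|)/16,$$
which implies $\|g-\nabla f_s(x)\|\le\|g\|/4$. For $x'=x-g/\tau$ we obtain
$$f_s(x')\le f_s(x)-\frac{3\|g\|^2}{4\tau}+\frac{M\|g\|^2}{2\tau^2}\le f_s(x)-\frac{\|g\|^2}{2\tau}.$$
In particular $e(x')\le\kappa e$, and so
$$|\phi(x)|+|\phi(x')|\le\mu\kappa^2e^2\le\mu\kappa^2\|g\|^2/b^2\le\|g\|^2/(4\bar\tau).$$
Thus $x'$ passes its test in step (c). Hence $\tau$ is doubled only when $\tau<16L$. This completes the induction and bounds the number of failures.

Let $\Delta_k=f(x_k)-f^*$. After the last failure, (3.3) and (2.1) give
$$\Delta_{k+1}\le\lambda\Delta_k,\qquad\lambda=1-b^2/(8\bar\tau M).$$
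So $e_k\to0$, and (3.1) is proved.

To count evaluations, suppose that $n_{k+1}\ge1$. Applying (3.11) to the last scale rejected in iteration $k+1$ gives
$$ae_{k+1}\le\theta(h_k^+)^{n_{k+1}-1}h_k^+ .\tag{3.12}$$
By (3.3), $h_k^+=O(e_k)$, so $\Delta_{k+1}=O(4^{-n_{k+1}}\Delta_k)$. Together with $\Delta_{k+1}\le\lambda\Delta_k$, this gives $\lambda_1<1$ such that
$$\Delta_{k+1}\le\lambda_1^{1+n_{k+1}}\Delta_k$$
for all large $k$. The number of evaluations through the end of iteration $k$ is $O(\sum_{i\le k}(1+n_i))$, and (3.8) follows. □

We can now state the main result.

THEOREM 3.5. *Let Assumption 2.1 hold with any envelope $\omega$ and with $\epsilon\le\epsilon_0$. Let $H_0$ be symmetric positive definite and let $\theta$ be given by (2.5). Then Algorithm 2.1 has at most $\log_2(\bar\tau/\tau_0)$ line search failures, takes the full quasi-Newton step for all large $k$, and converges q-superlinearly to $x^*$. It is also superlinear in function evaluations.*

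*Proof.* Theorems 3.4 and 3.3 give all but the last assertion. Since $h_k^+=O(\theta_ke_k)$ and $\theta(h_k^+)=O(\theta_k)$, (3.12) gives $C_3>0$ such that, for large $k$,
$$e_{k+1}\le(C_3\theta_k)^{n_{k+1}}e_k\qquad\text{if }n_{k+1}\ge1 .\tag{3.13}$$
Using (3.5) when $n_{k+1}=0$, we conclude that $(e_{k+1}/e_k)^{1/(1+n_{k+1})}\to0$. Hence
$$\frac{\ln(1/e_k)}{\sum_{i\le k}(1+n_i)}\to\infty,$$
and so $E_n^{1/n}\to0$. □

The hypotheses can be localized. Let $R\ge h_{\rm in}$ and $\tau_0\ge\max(16L,4M\kappa e_0/R)$. The induction in Theorem 3.4 then also gives $\|g_k\|\le2M\kappa e_0$, so $\|g_k\|/\tau\le R/2$. Every stencil point and every steepest descent trial point is therefore within $R$ of an iterate. In this case Assumption 2.1 is needed only on a convex set containing the closed $R$-neighborhood of $\{x\mid f(x)\le f(x_0)\}$.

For logarithmic envelopes the proof gives a cost estimate.

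COROLLARY 3.6. *Under the hypotheses of Theorem 3.5 with $\omega=\omega_\alpha$, let $\beta=\min(\alpha/6,1/4)$ and $t=\ln(1/\delta)$. As $\delta\to0$, an iterate with $e_k\le\delta$ is found within $(3+o(1))(2N+1)t/(\beta\ln t)$ evaluations.*

*Proof.* Let $k_0$ be the first index with $e_{k_0}\le\exp(-\sqrt t)$. By (3.8), the earlier iterations cost $O(\sqrt t)$ evaluations. We may assume that $e_{k_0}>\delta$.

In iteration $k_0$, $O(\sqrt t)$ reductions bring the scale below $\exp(-\sqrt t)$, where $\theta=O(t^{-\beta})$. By (3.11), at most $(1+o(1))t/(\beta\ln t)$ further reductions follow.

For $k\ge k_0$ the errors decrease and $\theta_k=O(t^{-\beta})$. Only $O(\sqrt t)$ indices have both $n_{k+1}=0$ and $\eta_k>t^{-1/4}$. For all the others, (3.5) and (3.13) give
$$\ln(e_k/e_{k+1})\ge\tfrac12(1+n_{k+1})(\beta\ln t-O(1)).$$
So the sum of $1+n_{k+1}$ over those $k\ge k_0$ with $e_{k+1}>\delta$ is at most $(2+o(1))t/(\beta\ln t)$. Iteration $k+1$ costs at most $(2N+1)(1+n_{k+1})$ evaluations, and the bound follows. □

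## 4. Optimal Rates.

A **method** is any deterministic rule that chooses each sample point from the function values already seen. Fix $x_0$, $\tau_0$, and $h_{\rm in}$. A problem is **admissible** if it satisfies Assumption 2.1 with $e(x_0)\le h_{\rm in}$ and $\epsilon\le\epsilon_0$. By (2.2), the sample with the lowest function value then has error at most $\kappa E_n$.

It is convenient to describe an envelope by
$$w(t)=-\ln\omega(\exp(-t)).$$
Envelopes correspond exactly to nondecreasing functions $w$ that have Lipschitz constant at most one and tend to infinity as $t\to\infty$.

### 4.1. A Lower Bound.

THEOREM 4.1. *Let $\Omega:(0,\infty)\to(0,1]$ be nondecreasing, let $r_0>0$, and set*
$$r_{l+1}=\frac{\Omega(r_l)r_l}{32(N+1)} .$$
*For every method there is $f=f_s+\phi$ with $\nabla^2f_s=I$, $e(x_0)\le r_0$, $\phi(x^*)=0$, and $|\phi|\le\Omega(e)e^2$ elsewhere, such that $E_{(N+1)l}\ge r_l$ for all $l\ge1$.*

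*Proof.* We supply the function values as the method runs. A repeated sample always receives its earlier value. We construct quadratics $Q_l$ with Hessian $I$ and minimizers $z_l$, starting from $Q_0=\frac12\|x-x_0\|^2$.

Divide the samples into blocks $l=0,1,\dots$ of length $N+1$. Answer the first $N$ samples of block $l$ with $Q_l$. This determines the last sample point of the block. Call one of the first $N$ points *near* if it is within $2r_l$ of $z_l$.

There is a hyperplane that contains all the near points and some point $\bar u_l$ with $\|\bar u_l-z_l\|\le2r_l$. Let $\nu$ be its unit normal, and consider the $N+2$ points
$$z_l+4ir_{l+1}\nu,\qquad0\le i\le N+1 .$$
Each sample is at distance less than $2r_{l+1}$ from at most one of them. So one of them, which we call $z_{l+1}$, is at distance at least $2r_{l+1}$ from every sample in the block. Set
$$q_l=z_{l+1}-z_l,\qquad Q_{l+1}(x)=Q_l(x)-q_l^T(x-\bar u_l).$$
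Then $Q_{l+1}$ has minimizer $z_{l+1}$ and agrees with $Q_l$ at the near points. Answer the last sample of the block with $Q_{l+1}$.

Since $\|q_l\|\le\Omega(r_l)r_l/8$ and $r_{l+1}\le r_l/2$,
$$\sum_{i\ge l}\|q_i\|\le\Omega(r_l)r_l/4 .\tag{4.1}$$
So $Q_l$ converges to a quadratic $f_s$ whose minimizer satisfies $\|x^*-z_l\|\le r_l$. Define $\phi$ at each sample as the supplied value minus $f_s$, and as zero elsewhere. On $f=f_s+\phi$ the method produces exactly our samples. Those in block $l$ have $e\ge r_{l+1}$, which gives the bound on $E_{(N+1)l}$.

It remains to bound $\phi$. Let $u$ be first sampled in block $l$. If $u$ is among the first $N$ points and is not near, set $j=l$. Otherwise set $j=l+1$. In both cases $f(u)=Q_j(u)$ and $e(u)\ge r_j$. For $i\ge j$ we have $\|u-\bar u_i\|\le e(u)+3r_i\le4e(u)$. By (4.1),
$$|\phi(u)|\le4e(u)\sum_{i\ge j}\|q_i\|\le\Omega(r_j)r_je(u)\le\Omega(e(u))e(u)^2 .\qquad\square$$

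Taking $\Omega\equiv\epsilon$ gives
$$E_{(N+1)l}\ge r_0\Big(\frac{\epsilon}{32(N+1)}\Big)^l .$$
So, however small $\epsilon>0$ may be, no method is superlinear in function evaluations for all noise with $|\phi|\le\epsilon e^2$. In this sense the decay hypothesis in Theorem 3.5 cannot be weakened.

### 4.2. Known Envelopes.

Define the difference Hessian $B(x,h)$ by
$$B_{ij}=\frac{f(x+hv_i+hv_j)-f(x+hv_i)-f(x+hv_j)+f(x)}{h^2}.$$
For a nonsingular matrix $B$ define
$$S(x,h,B)=x-B^{-1}g,\qquad g_i=\frac{f(x+hv_i)-f(x)}h-\frac h2B_{ii}.$$
Given $B$, this step costs $N+1$ evaluations.

LEMMA 4.2. *Let Assumption 2.1 hold. There are $K\ge1$ and $\bar r>0$, depending only on $N,m,r_*,\omega$, with the following property. If $e(\bar x)\le\bar h\le\bar r$ and $e(x)\le h\le\bar h$, then $B=B(\bar x,\bar h)$ is nonsingular and*
$$e(S(x,h,B))\le K\omega(\bar h)h .$$

*Proof.* Take $\bar r\le r_*/3$. The difference Hessian is exact for $Q$, so (2.3) gives $B-A=O(\omega(\bar h))$. The formula for $g$ is exact when $f=Q$ and $B=A$, so
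$$g-A(x-x^*)=O(\omega(\bar h)h).$$
The constants depend only on $N$. For small $\bar r$ we have $\|B^{-1}\|\le2/m$, and the result follows from
$$S-x^*=B^{-1}\big[(B-A)(x-x^*)-(g-A(x-x^*))\big].\qquad\square$$

An envelope is *slowly varying* if $\omega(2r)/\omega(r)\to1$ as $r\to0$. Set
$$\Lambda(\delta)=\int_0^{\ln(1/\delta)}\frac{dt}{\max(1,w(t))}.$$
Since $w(t)\le t+O(1)$ for $t\ge0$, we have $\Lambda(\delta)\to\infty$ as $\delta\to0$.

THEOREM 4.3. *Fix $m,M,r_*$, $\epsilon\le\epsilon_0$, and a slowly varying envelope $\omega$. Consider the admissible problems with these data, and let $\delta\to0$.*

1. *For every method there is a problem on which $E_n\le\delta$ requires $n\ge(1-o(1))(N+1)\Lambda(\delta)$.*
2. *There is a method, depending on the data, that on every problem attains $E_n\le\delta$ with $n\le(1+o(1))(N+1)\Lambda(\delta)$.*

*Proof.* For part 1, apply Theorem 4.1 with $r_0=h_{\rm in}$ and $\Omega=\min(1,\epsilon/m,\omega/m)$, multiplying all function values by $m$. The resulting problem is admissible. The numbers $t_l=\ln(1/r_l)$ satisfy $t_{l+1}-t_l=w(t_l)+O(1)$. Since $w$ is nondecreasing and unbounded,
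$$\Lambda(r_{l+1})-\Lambda(r_l)\le1+o(1).$$
If $r_{l+1}\le\delta<r_l$, then more than $(N+1)l$ evaluations are needed, and $\Lambda(\delta)\le(1+o(1))l$.

For part 2, choose $r_0\le\bar r$ with $K\omega(r_0)\le1/3$. Run Algorithm 2.1 until $\|g_k\|\le br_0$. Unless $x^*$ itself is found, this happens after finitely many evaluations and gives a point $x^0$ with $e(x^0)\le r_0$. Continue with
$$x^{l+1}=S(x^l,r_l,B(x^j,r_j)),\qquad r_{l+1}=K\omega(r_j)r_l,\tag{4.2}$$
where $j=j(l)\le l$ is the last step at which a difference Hessian was formed. Lemma 4.2 gives $e(x^l)\le r_l$ by induction.

Let $t_l=\ln(1/r_l)$ and $w_l=w(t_l)$. We form a Hessian at $l=0$, and again whenever the old index $j$ satisfies
$$(l-j)(w_l/w_j-1)>1 .$$
We have
$$1\le t_{l+1}-t_l=w_{j(l)}-\ln K\le w_l .$$
Slow variation gives $w(t+1)-w(t)\to0$. Hence $w_{l+1}-w_l=o(t_{l+1}-t_l)$, and so $w_{l+1}/w_l\to1$.

Consequently the gaps between new Hessians tend to infinity, and the first $l$ steps cost $(N+1)l+o(l)$ evaluations. Also $w_l/w_{j(l)}\to1$. Indeed, for any fixed $P$ this ratio tends to one along the indices with $l-j(l)\le P$, and it is at most $1+1/P$ along the others.

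It follows that $\Lambda(r_{l+1})-\Lambda(r_l)\to1$. So the first $l$ with $r_l\le\delta$ is $(1+o(1))\Lambda(\delta)$. □

For $\omega_\alpha$ we have $w(t)\sim\alpha\ln t$, which gives the formula in § 1. Corollary 3.6 shows that Algorithm 2.1 attains this cost to within a factor depending only on $\alpha$.

### 4.3. Unknown Envelopes.

Let $\psi$ be positive, nondecreasing, and unbounded on $(0,\infty)$, with $\psi(u)/u$ nonincreasing. A method **has rate $\psi$** on a problem with envelope $\omega$ if there is $\gamma>0$, which may depend on both, such that
$$\ln(1/E_n)\ge\gamma n\,\psi(w(\gamma n))\quad\text{for all large }n.\tag{4.3}$$
Any such rate is superlinear in function evaluations.

When the data are known, (4.2) with $j(l)=l$ has rate $\psi(u)=u$ for every envelope, because $t_{l+1}-t_l=w(t_l)-\ln K\ge1$. A method that is not given the envelope cannot do as well.

THEOREM 4.4. *Let $\psi$ be as above. There is a single method that has rate $\psi$ on every admissible problem, for every envelope, if and only if*
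$$\int_1^\infty\frac{\psi(u)}{u^2}\,du<\infty .\tag{4.4}$$

*Proof.* Let $\pi_i=\psi(2^i)/2^i$ for $i\ge1$. Then (4.4) is equivalent to $\sum\pi_i<\infty$.

*Sufficiency.* We maintain one run of Algorithm 2.1 with $\theta\equiv1/2$. In round $j=1,2,\dots$ we advance this run by $2^j$ evaluations and call its current iterate $\bar x$. Then, for each $i$ with $\ell_i=\lfloor\pi_i2^j\rfloor\ge1$, we make the following sweep.

> Set $x=\bar x$. For $l=1,\dots,\ell_i$, set $h=\exp(-l2^i)$. If $B(x,h)$ is nonsingular and $S(x,h,B(x,h))$ has a lower function value than $x$, move $x$ to that point.

Round $j$ costs $O(2^j)$ evaluations because $\sum\pi_i<\infty$.

By (3.8) and (2.1) there is $c_3>0$ such that, for large $j$ and $t=c_32^j$, every $x$ in these sweeps satisfies $e(x)\le\exp(-2t)$. Choose $i$ with
$$w(t)/4<2^i\le w(t)/2 .$$
For large $j$ we have $i\ge1$, $2^i\le t$, $\exp(-t)\le\bar r$, and $\kappa K\exp(-w(t))\le\exp(-2^i)$.

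We claim that after $l-1$ steps of sweep $i$,
$$e(x)\le\exp(-l2^i),\qquad1\le l\le\ell_i+1 .$$
This is clear if $l2^i\le2t$. Otherwise the preceding scale $h=\exp(-(l-1)2^i)$ is less than $\exp(-t)$, and by induction the preceding error is at most $h$. Lemma 4.2 and (2.2) then give
$$e(x)\le\kappa K\omega(h)h\le\exp(-2^i)h,$$
which proves the claim.

So after round $j$, also in the case $\ell_i=0$, some sample satisfies
$$\ln(1/e)\ge(\ell_i+1)2^i\ge2^j\psi(2^i)\ge2^j\psi(w(c_32^j))/4 .$$
After $n$ evaluations, the last completed round has $2^j$ at least a fixed multiple of $n$. This proves (4.3).

*Necessity.* Let $\sum\pi_i=\infty$, and fix a method and $\epsilon>0$. We will find ranges of scales that the method has not sampled and place the minimizer there.

Choose $\gamma_0\ge\max(4,\ln(1/\epsilon))$, and $t_0$ with $2\exp(-t_0)\le h_{\rm in}$. Let $Q_1=\frac12\|x-x_0\|^2$ and $N_0=0$. In stage $j\ge1$ we have a quadratic $Q_j$ with Hessian $I$ and minimizer $z_j$. Choose $i_0$ with $2^{i_0}\ge\gamma_{j-1}$, and then $i_1$ with
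$$\sum_{i=i_0+1}^{i_1}\frac{\psi(2^i)-\psi(2^{i-1})}{2^i}\ge8j .\tag{4.5}$$
This is possible because the terms equal $\pi_i-\pi_{i-1}/2$. Next choose an integer $N_j>\max(N_{j-1},i_1)$ with
$$\min(1,\psi(2^{i_0}))N_j/j\ge t_{j-1}+1+2^{i_1}.\tag{4.6}$$
Answer new sample points with $Q_j$, and repeated points as before, until $N_j$ samples have been taken in all.

The intervals
$$\big(N_j\psi(2^{i-1})/j,\ N_j\psi(2^i)/j\big),\qquad i_0<i\le i_1,$$
are disjoint. Pack the $i$th with as many disjoint open subintervals of length $4\cdot2^i$ as possible. By (4.5) there are at least $2N_j-i_1>N_j$ subintervals in all. So one of them contains none of the numbers $-\ln\|u_n-z_j\|$, $n\le N_j$. Write it as $(t_j-2\gamma_j,t_j+2\gamma_j)$, where $\gamma_j=2^i\ge2\gamma_{j-1}$. By (4.6) and the construction,
$$t_{j-1}+1+\gamma_j\le\min(t_j,N_j/j),\qquad t_j+1\le N_j\psi(\gamma_j)/j .\tag{4.7}$$
With $\beta_j=\exp(-t_j)$, set
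$$Q_{j+1}(x)=Q_j(x)-\beta_jv_1^T(x-z_j),\qquad z_{j+1}=z_j+\beta_jv_1 .$$

The $Q_j$ converge to a quadratic $f_s$, whose minimizer satisfies $\beta_j\le\|x^*-z_j\|\le2\beta_j$. In particular $e(x_0)\le h_{\rm in}$. Define $\phi$ as in the proof of Theorem 4.1.

Let $u$ be one of the first $N_j$ samples, and let $r=\|u-z_j\|$. By the choice of the subinterval,
$$\min(r,\beta_j)\le\exp(-2\gamma_j)\max(r,\beta_j).$$
Hence $e(u)\ge\max(r,\beta_j)/2$, and therefore
$$e(u)\ge\exp(-t_j-1),\qquad|Q_{j+1}(u)-Q_j(u)|\le r\beta_j\le4\exp(-2\gamma_j)e(u)^2 .\tag{4.8}$$
If $u$ is first sampled in stage $j$, then (4.8) applies at that stage and at all later ones. Summing gives
$$|\phi(u)|\le8\exp(-2\gamma_j)e(u)^2\le\exp(-\gamma_j)e(u)^2 .\tag{4.9}$$

We now define the envelope. Let $w=\gamma_1$ on $(-\infty,t_1+1]$. For $j\ge2$, let $w$ rise with slope one from $t_{j-1}+1$ until it reaches $\gamma_j$, and then stay constant up to $t_j+1$. By (4.7) this is well defined and $w(N_j/j)\ge\gamma_j$.

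By (4.8) and (4.9), $|\phi|\le\min(\epsilon,\omega(e))e^2$. So the problem is admissible, with $m=M=1$, when $\epsilon\le\epsilon_0$. Finally, (4.7) and (4.8) give
$$\ln(1/E_{N_j})\le t_j+1\le\frac{N_j}j\,\psi\big(w(N_j/j)\big)$$
for every $j$. Thus (4.3) fails for every $\gamma>0$. □

For example, $\psi(u)=u/\ln^2(8+u)$ can be attained without knowledge of the envelope, while $u/\ln(8+u)$ cannot. In particular, one method, which is given none of $m$, $M$, $r_*$, and $\omega$, is superlinear in function evaluations on every admissible problem.
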